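# Two-Layer GCNs Can Need Width $n^4$: A Nearly Tight Lower Bound for GIST and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

GIST trains a wide graph convolutional network (GCN) by repeatedly splitting its hidden neurons among $m$ workers. Its convergence guarantee requires a width that is a large polynomial in the number of nodes $n$. We show that the graph alone can force degree four. We use the model of that guarantee: two layers, a frozen output layer, Gaussian initialization, squared loss, and aggregation by $I+D^{-1/2}AD^{-1/2}$.

We construct a regular graph, with bounded labels and orthonormal aggregated features, that two neurons fit exactly. At every width between $m^4n^2$ and $m^2n^4$, up to logarithmic factors, GIST leaves a constant fraction of the error. This holds for any numbers of local steps and rounds, and for any step size between an inverse polynomial and $1/16$. It includes gradient descent ($m=1$), for which logarithmic width suffices once the output aggregation is removed.

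The bound is tight up to logarithms. With orthonormal aggregated features, width $O(m^2n^4)$ suffices on every near-regular graph with an invertible aggregation matrix, given boundedly many rounds and enough local steps. For $m\ge2$ and short rounds, we also prove a lower bound on the time-averaged error that holds for arbitrary features.

## 1 Introduction

Wolfe et al. (2021) introduced GIST to train GCNs that are too wide for one GPU. In each round, the hidden neurons are dealt out at random to $m$ workers, each worker takes $\zeta$ gradient steps on its sub-GCN, and the pieces are put back together. For two-layer networks on near-regular graphs, their Theorem 1 gives linear convergence to a neighborhood of zero error. Over $T$ rounds it requires a width $d_1$ of at least order $n^4\zeta^2T^2/\lambda_0^4$, where $\lambda_0$ is the least eigenvalue of a graph tangent kernel.

Requirements of this size are often attributed to the proof technique. Orthonormal inputs support that view: without a graph, gradient methods fit them at width $O(\log n)$ (Dana et al., 2025). One might expect a GCN whose hidden layer receives orthonormal inputs to be just as easy to train.

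**This paper.** We show that it can be much harder, and we determine how much. On a nearly bipartite graph, the gradient can push the hidden layer in the wrong direction for a long time. Unless the network is very wide, this permanently switches off neurons that are needed later. In the model of Section 2.1, we prove the following.

- **A lower bound for every number of local steps.** On an explicit regular graph with orthonormal aggregated features, GIST fails throughout a range of widths that reaches $m^2n^4$, up to logarithmic factors (Theorem 1). After the features are rescaled to meet the norm assumption of Wolfe et al., the range reaches $m^2n^7$.
- **A matching upper bound.** With such features, width $O(m^2n^4T^2)$ suffices on every near-regular graph with an invertible aggregation matrix, provided the rounds are long enough (Theorem 2).
- **A lower bound for arbitrary features.** For $m\ge2$, re-partitioning erases labels that the aggregation matrix nearly annihilates (Theorem 3). With one-hot features and rounds of bounded length, an odd cycle already requires $\Omega(n^4)$ neurons per worker for small time-averaged error.

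## 2 How can a graph defeat a wide network?

### 2.1 The model

We follow Appendix C of Wolfe et al. (2021). Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive absolute constants that may change between lines.

**Network.** A graph without isolated nodes has adjacency matrix $A$, degree matrix $D$ and aggregation matrix $\bar A=I+D^{-1/2}AD^{-1/2}$. The spectrum of $\bar A$ lies in $[0,2]$. The features are $X$, the aggregated features are $\hat X=\bar AX$, and the labels are $y\in\mathbb R^n$.

Neuron $r\in[d_1]$ has a trainable weight $\theta_r\sim\mathcal N(0,I)$ and a frozen uniform sign $a_r$, all independent. The activation $\sigma$ is the ReLU.

**Training.** In round $t$, each neuron $r$ is sent to an independent uniform worker $j_t(r)\in[m]$. Worker $j$ holds a set $S_j$ and takes $\zeta$ steps
$$
\theta_r\leftarrow\theta_r+\frac{\eta a_r}{\sqrt{d_1}}\hat X^\top\Big(\mathbb I\{\hat X\theta_r\ge0\}\odot\bar A(y-\hat y^{(j)})\Big),\qquad
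\hat y^{(j)}=\frac{1}{\sqrt{d_1}}\bar A\sum_{r\in S_j}a_r\sigma(\hat X\theta_r).
$$
After $t$ rounds, the global prediction is
$$\hat y(t)=\frac1{m\sqrt{d_1}}\bar A\sum_{r}a_r\sigma(\hat X\theta_r).$$
For $m=1$ this is gradient descent. We write
$$k=d_1/m,\qquad \kappa=\|\hat X\|,\qquad s=\eta\zeta\kappa^2/m,$$
and call $s$ the *length* of a round. **We always assume $0<\eta\kappa^2\le1/16$.**

### 2.2 The hard instance

Let $n=4p$ with $p$ large. Take two copies of $K_{p,p}$, on blocks $V_1=V_1^+\cup V_1^-$ and $V_2=V_2^+\cup V_2^-$. Choose nodes $1^\pm,2^\pm,3^\pm\in V_1^\pm$ and $4^\pm\in V_2^\pm$. Delete the four edges $i^+i^-$, and add
$$1^+2^+,\qquad 1^-2^-,\qquad 3^+4^-,\qquad 4^+3^-.$$
The result is connected, $p$-regular and not bipartite.

Let $\pi_i=\pm1$ record the side of node $i$. Let $\Pi$ project onto the eigenvectors of the two smallest eigenvalues of $\bar A$. Define
$$
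(U_0)_{ib}=\frac{\pi_i\,\mathbb I\{i\in V_b\}}{\sqrt{2p}}\quad(b=1,2),\qquad U=\Pi U_0(U_0^\top\Pi U_0)^{-1/2},
$$
$$
y=\sqrt{2p}\,Ue_1,\qquad X=\kappa\bar A^{-1}.
$$
Then $\hat X=\kappa I$ and $\|y\|^2=n/2$. By Lemma 1 below, the labels are $\pi_i$ on $V_1$ and $0$ on $V_2$, up to $O(1/n)$. One positive and one negative neuron can fit them exactly.

### 2.3 What goes wrong?

Informally, $\bar A$ acts on the range of $\Pi$ as $p^{-2}K$, where
$$
K=\begin{pmatrix}5&-1\\-1&1\end{pmatrix},\qquad Ke_1=\begin{pmatrix}5\\-1\end{pmatrix},\qquad K^{-1}e_1=\frac14\begin{pmatrix}1\\1\end{pmatrix}.
$$
The hidden layer must eventually output $\bar A^{-1}y$, which is positive and of order $n^2$ on $V_2^+$. The labels initially push it along $\bar Ay$, which is negative there. It therefore travels a distance of order $n^2$ the wrong way before turning back.

For $m=\kappa=1$, this moves each preactivation by order $n^2/\sqrt{d_1}$. If $d_1$ is well below $n^4$, all positive neurons switch off on $V_2^+$, and orthogonality prevents their return.

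Without the output aggregation, this cannot happen. For $m=1$ each residual then keeps its sign, so an active neuron of that sign stays active and drives the residual to zero. Every node starts with active neurons of both signs with probability at least $1-2n(3/4)^{d_1}$.

## 3 Related Work

**Width and convergence.** For two-layer ReLU networks with least kernel eigenvalue $\lambda$, Du et al. (2019) require width $n^6/\lambda^4$, and Song and Yang (2019) require $n^4/\lambda^4$. Munteanu et al. (2022) obtain $n^2/\lambda^2$ with a different initialization. They also prove an $\Omega(n)$ lower bound, using data that narrower networks cannot represent. Our data are representable at width two, so the obstacle lies in training. We know of no earlier superlinear width lower bound for training GCNs with well-conditioned aggregated features. For linear graph networks, Xu et al. (2021) and Patel et al. (2025) prove convergence guarantees.

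**Orthogonal inputs and inactive neurons.** The fact that a neuron cannot reactivate on an orthogonal input is used by Boursier et al. (2022) and Dana et al. (2025), who prove convergence. Boursier and Flammarion (2025) give an example of failure at every width under small initialization, and Holzmüller and Steinwart (2022) prove inconsistency under zero initial biases. In our example the failure comes from the graph, and it disappears at a width that we locate.

**Subnetwork training.** GIST builds on independent subnetwork training (Yuan et al., 2022), which Liao and Kyrillidis (2022) analyze for shallow networks. Shulgin and Richtárik (2024) identify an irreducible bias for quadratic objectives with one local step. Theorem 3 uses the known view of masking variance as a penalty (Wager et al., 2013; Mianjy et al., 2018), together with the homogeneity identity of Du et al. (2018). Theorem 2 uses the odd-walk argument for least eigenvalues (Diaconis and Stroock, 1991; Alon and Sudakov, 2000).

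## 4 Theoretical Results

**Assumption 1.** The aggregated features satisfy $\hat X\hat X^\top=\kappa^2I$, with $0<\kappa\le1$.

Under this assumption, the expected kernel of a worker at initialization is $\frac{\kappa^2}{2m}\bar A^2$. We take $\lambda_0$ to be its least eigenvalue:
$$\lambda_0=\kappa^2\lambda_{\min}(\bar A)^2/(2m).$$
(The formula displayed by Wolfe et al. has an extra factor $1/d_1$. We use the normalization of their finite-width kernel.)

**Theorem 1.** *Consider the instance of Section 2.2, with $n$ larger than an absolute constant and $n^{-2}\le\kappa\le1$. Let $m,\zeta\ge1$ be arbitrary, and put $\ell=\log(d_1/(\eta\kappa^2))$. Suppose that*
$$
m^4n^2\ell^3\le d_1\le\frac{m^2n^4}{\kappa^2\ell^8}.\tag{1}
$$
*Then for every $t\ge0$, with probability at least $1-C/\log n$,*
$$\|y-\hat y(t)\|^2\ge\|y\|^2/30.$$
*If $m=1$ or $k\max\{s,1\}\ge n^4/\ell$, this holds for all $t$ simultaneously with probability at least $1-1/n$.*

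The proof, given in Appendix A, has four steps.

1. The error is large if the hidden output is small, or if it has the wrong sign at a single node of $V_2^+$.
2. When rounds are short, re-partitioning keeps the hidden output small forever.
3. Otherwise, the disagreement between workers averages out. We show this for every individual neuron, even while a constant fraction of the neurons switch off.
4. All positive neurons then switch off on $V_2^+$ while the hidden output is still small.

**Theorem 2.** *Consider any graph with $\lambda_{\min}(\bar A)>0$, and let $\varrho$ be the ratio of its largest degree to its smallest. Suppose Assumption 1 holds, $\|y\|^2\le n$ and $\eta\zeta\lambda_0\ge2$. Let $\delta\in(0,1)$. If*
$$d_1\ge C\varrho^2\,\frac{m^2n^4T^2}{\kappa^2\delta^2},$$
*then with probability at least $1-\delta$, for all $1\le t\le T$,*
$$\|y-\hat y(t)\|\le24\,(1-\eta\lambda_0/2)^\zeta\,T\sqrt n/\delta .$$

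**Theorem 3.** *Consider any graph, any labels and any features with $\hat X\neq0$. If $m\ge2$ and $k\ge C\log m$, then for every $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathbb E\|y-\hat y(t)\|^2\ \ge\ \|y\|^2-C\|\bar Ay\|\sqrt{k\big(\max\{s,1\}\|y\|^2+\kappa^2n/m\big)} .
$$

**Discussion.** On our instance, $\lambda_0\asymp\kappa^2/(mn^4)$. For $\kappa=1$, the width required by Wolfe et al. is therefore at least of order $m^4n^{20}\zeta^2T^2$. Theorem 2 lowers this to $m^2n^4T^2$ for long rounds. For inverse-polynomial or larger step sizes, $\ell=O(\log n)$. Whenever the range (1) is nonempty, Theorem 1 then shows that no choice of $\zeta$ or $T$ gives a guarantee below $m^2n^4/\mathrm{polylog}(n)$. On this instance the threshold is $m/\lambda_0$, up to logarithms.

The choice $\kappa=1$ gives unit-norm inputs to the hidden layer, but its raw features are large. The choice $\kappa=n^{-3/2}$ gives raw features of norm at most $1/8$, by Lemma 1. That instance meets all the graph and data assumptions of Wolfe et al., and its threshold is $m^2n^7$ up to logarithms.

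Theorem 3 applies to natural data. On an odd cycle, take $X=I/4$ and $y_i=(-1)^i\cos(\pi i/n)$. Then $\bar Ay=(1-\cos(\pi/n))y$. If $m\ge2$, $s\le1$ and $C\log m\le k\le cn^4$, the time-averaged error is at least $\|y\|^2/2$ for every $T$.

## 5 Conclusion

With orthonormal aggregated features and near-regular graphs, the worst-case width for two-layer GIST is $m^2n^4$ up to logarithms, when the schedule may be chosen freely and $m$ is small enough for (1) to be nonempty. Our results concern a frozen output layer and the aggregation matrix used in the original analysis. They do not cover trained output layers or the renormalized adjacency matrix. For general features, the optimal power of $1/\lambda_0$ remains open.

## A Proofs

Every $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.

We use Freedman's inequality (Freedman, 1975), which contains Bernstein's. A martingale started at zero, with increments at most $b$ in absolute value and predictable quadratic variation at most $V$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$.

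### A.1 The Rescaled Dynamics

Put
$$N=d_1,\qquad \omega=\frac{\eta\kappa^2}{m}\le\frac1{16m},\qquad Y=\frac{m}{\kappa\sqrt N},\qquad \tilde y=Yy,$$
so that $s=\omega\zeta$. Define $z_r=\hat X\theta_r/\kappa$, $h_r=\sigma(z_r)$, and
$$
v^{(j)}=\frac1k\sum_{r\in S_j}a_rh_r,\qquad v=\frac1N\sum_ra_rh_r,\qquad g^{(j)}=\bar A(\tilde y-\bar Av^{(j)}).
$$
Then $v$ is the average of the $v^{(j)}$, and $\hat y=\bar Av/Y$. A superscript $+$ denotes the value after one local step, before any synchronization. The update is
$$
\theta_r^+=\theta_r+\omega a_r\kappa^{-1}\hat X^\top\big(\mathbb I\{z_r\ge0\}\odot g^{(j)}\big).\tag{2}
$$
Let $v_t$ be the value of $v$ at the start of round $t$, and let $\nu_{t,j}=v^{(j)}-v_t$ at that time. Note that $\sum_j\nu_{t,j}=0$.

Under Assumption 1, the $z_{ri}$ start as independent standard Gaussians, and
$$z_r^+=z_r+\omega a_r\mathbb I\{z_r\ge0\}\odot g^{(j)}.$$
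Call the pair $(r,i)$ *alive* if $z_{ri}\ge0$, and *dead* otherwise. A dead pair never moves again.

Index local steps consecutively across rounds by $u$. Let $\alpha_r(u)$ be the sum of $\omega g^{(j)}$ over the steps before $u$, where $j$ is the worker holding $r$ at each step. Until a pair dies,
$$z_{ri}(u)=z_{ri}(0)+a_r\alpha_{ri}(u).\tag{3}$$

Let $P_j$ be the diagonal matrix whose $i$th entry is $1/k$ times the number of alive pairs $(r,i)$ with $r\in S_j$. In one step, an alive pair changes $a_rh_{ri}$ by a fraction in $[0,1]$ of $\omega g^{(j)}_i$. The fraction is $1$ if the pair survives. Hence
$$
v^{(j)+}=v^{(j)}+\omega Bg^{(j)}\quad\text{for a diagonal $B$ with}\quad P_j^+\preceq B\preceq P_j.\tag{4}
$$

### A.2 Properties of the Hard Instance

The lemmas in this subsection are proved in Appendix A.7. Put
$$b=\bar A\tilde y,\qquad \beta=Y/p^2,\qquad R=Yp^2,\qquad F=\bar A^2(I-\Pi).$$
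Let $\phi_i=\pi_i$ on $V_1$ and $\phi_i=-\pi_i$ on $V_2$. Let $\mathcal P$ be the set of diagonal matrices with entries in $[1/200,2]$.

**Lemma 1.** *The matrix $U$ has orthonormal columns, and $\|U-U_0\|=O(p^{-3/2})$. Moreover $\bar AU=p^{-2}UK_p$ with $K_p=K+O(1/p)$, and the other eigenvalues of $\bar A$ lie in $[1/2,2]$. Every row of $\bar A^{-1}$ has norm at most $p^{3/2}$.*

**Lemma 2.** *If $\|v\|\le R\sqrt n/20$, or if $v_i\le0$ for some $i\in V_2^+$, then $\|\tilde y-\bar Av\|^2\ge\|\tilde y\|^2/30$.*

**Lemma 3.** *We have $\|F\|_{\infty\to\infty}\le C$ and $\|\bar A^2\Pi\|_{\infty\to\infty}\le Cn^{-4}$. There is a norm $\|\cdot\|_\diamond$ on $\ker\Pi$, with $\|x\|_\infty\le\|x\|_\diamond\le C\|x\|_\infty$, such that for all $P\in\mathcal P$ and $x\in\ker\Pi$,*
$$\|(I-\omega FP)x\|_\diamond\le(1-c\omega)\|x\|_\diamond .$$

The next lemma describes the force on the neurons once the fast modes have relaxed. Its signs do not depend on which neurons are alive.

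**Lemma 4.** *For $P\in\mathcal P$, let $g^*(P)=P^{-1}U(U^\top P^{-1}U)^{-1}U^\top b$. Then $\Pi g^*(P)=b$ and $FPg^*(P)=0$. There are absolute constants $0<c_1\le1\le C_1$ such that, for all $i$ and all $P,P'\in\mathcal P$,*
$$c_1\beta\le\phi_ig_i^*(P)\le C_1\beta,\qquad \|g^*(P)-g^*(P')\|_\infty\le C\beta\|P-P'\|.$$

### A.3 Short Rounds and the Proof of Theorem 3

Let $\Gamma=k\max\{s,1\}$, and let $W_t=N^{-1}\sum_r\|h_r\|^2$ at the start of round $t$. Then $\|v_t\|^2\le W_t$.

**Lemma 5.** *Suppose $m\ge2$ and $k\ge C\log m$. For any graph, features and labels,*
$$\frac1T\sum_{t<T}\mathbb EW_t\le C(n+\Gamma\|\tilde y\|^2).$$
*Under Assumption 1, the same bound holds for each $\mathbb EW_t$.*

*Proof.* Discard the component of each $\theta_r$ in $\ker\hat X$, which is constant and has no effect. Let $\Phi=N^{-1}\sum_r\|\theta_r\|^2$. By (2),
$$\|\theta_r^+\|^2\le\|\theta_r\|^2+2\omega a_r\langle h_r,g^{(j)}\rangle+\omega^2\|g^{(j)}\|^2.$$
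Under Assumption 1, the same inequality holds with $h_r$ in place of $\theta_r$, because $h_r^+=\sigma(h_r+\omega a_r\mathbb I\{z_r\ge0\}\odot g^{(j)})$. In that case we take $\Phi=N^{-1}\sum_r\|h_r\|^2$ instead. Either way, $W_t\le\Phi_t$ and $\mathbb E\Phi_0\le n$.

Write $q_j=\bar Av^{(j)}$. We have $\|g^{(j)}\|\le2\|\tilde y-q_j\|$ and $\omega m\le1/16$, so
$$
\Phi^+-\Phi\le\frac\omega m\sum_j\Big(2\langle q_j,\tilde y-q_j\rangle+\tfrac14\|\tilde y-q_j\|^2\Big)\le\omega\|\tilde y\|^2-\frac\omega m\sum_j\|q_j\|^2.\tag{5}
$$

Consider one round, and number its steps from $0$. If $|S_j|\le2k$, then (2) gives $\|q_j^+-q_j\|\le8\omega(\|q_j\|+\|\tilde y\|)$. Thus $\|q_j(u)\|+\|\tilde y\|\ge(1-8\omega)^u\|q_j(0)\|$. Squaring and summing gives
$$
\omega\sum_{u<\zeta}\|q_j(u)\|^2\ge c\min\{s,1\}\,\|q_j(0)\|^2\,\mathbb I\{|S_j|\le2k\}-s\|\tilde y\|^2.\tag{6}
$$

Condition on the past. Entrywise, $\bar Ah_r\ge h_r\ge0$. The variance due to the partition therefore gives
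$$\mathbb E\|q_j(0)\|^2\ge\frac{1-1/m}{kN}\sum_r\|\bar Ah_r\|^2\ge\frac{W_t}{2k}.$$
The event $|S_j|>2k$ has probability at most $e^{-k/3}$, and $\|q_j(0)\|^2\le4m^2W_t$ always. So this event contributes at most $W_t/(4k)$ to the expectation. Combining (5) and (6), for some $c\le1$,
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+2s\|\tilde y\|^2-\frac{cs}{\Gamma}\,\mathbb EW_t.\tag{7}$$

Under Assumption 1, we have $\Phi_t=W_t$ and $cs/\Gamma\le1$, so induction on $t$ proves the claim. In general, if $sT\ge\Gamma$, sum (7) over $t<T$. If $sT<\Gamma$, use $\mathbb EW_t\le\mathbb E\Phi_t\le n+2st\|\tilde y\|^2$. ∎

*Proof of Theorem 3.* We have
$$\|y-\hat y(t)\|^2\ge\|y\|^2-2\|\bar Ay\|\,\|v_t\|/Y.$$
Average over $t$, and apply Jensen's inequality and Lemma 5, using $Y^{-2}=\kappa^2k/m$. ∎

### A.4 Long Rounds

**Lemma 6.** *In the setting of Theorem 1, suppose $m=1$ or $\Gamma\ge n^4/\ell$. With probability at least $1-1/n$, there is a step $u^*$ such that $h_{ri}\le C\sqrt\ell$ for all $r,i$ up to time $u^*$, and every pair with $a_r=-\phi_i$ is dead at time $u^*$.*

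*Proof.* **Parameters.** Set
$$
u^*=\Big\lceil\frac{5\sqrt\ell}{c_1\beta\omega}\Big\rceil,\quad \tau=\omega u^*,\quad T'=\frac{\tau}{\max\{s,1\}},\quad H_0=\frac{11C_1}{c_1}\sqrt\ell,\quad H=H_0+5\sqrt\ell .
$$
Let $\xi=C_2\ell/\sqrt k$ for a large constant $C_2$, except that $\xi=0$ when $m=1$.

Condition (1) and $\kappa\ge n^{-2}$ give $R\ge\ell^4/16$ and $\beta\le16m/\sqrt N$. Also $\beta=R/p^4$, and $n^2$, $N$ and $1/\omega$ are all at most $e^\ell$. It follows that
$$5\sqrt\ell\le c_1\beta\tau\le10\sqrt\ell,\qquad \tau\le Cn^4\ell^{-7/2},\qquad u^*\le e^{3\ell}.$$
If $m\ge2$, then $T'=\tau k/\Gamma\le Ck\ell^{-5/2}$. In all cases,
$$
nm(\beta+\xi)+\tau\beta\xi+\tau\sqrt\ell\,n^{-4}+(T'+1)\xi^2=o(1).\tag{8}
$$

**Random events.** Call $(r,i)$ *protected* if $a_r=\phi_i$ and $z_{ri}(0)\ge2$. This has probability greater than $0.011$.

Let $\bar P_t$ be the diagonal matrix of the fractions of all $N$ neurons that are alive at each node at the start of round $t$. Call the round *tame* if, at its start, $\bar P_t\in\mathcal P$ and all $h_{ri}\le H$. Define
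$$M_t=I-\omega F\bar P_t,\qquad Q_t=-\omega\sum_{u<\zeta}M_t^uF.$$
Tameness and $Q_t$ are determined before the partition of round $t$ is drawn. In a tame round, Lemma 3 gives $\|Q_t\|_{\infty\to\infty}\le C\min\{s,1\}$.

With probability at least $1-1/n$, the following three events hold.

**(E1)** All $|z_{ri}(0)|\le4\sqrt\ell$, we have $\|v_0\|_\infty\le C\sqrt{\ell/N}$, and each node has at least $N/100$ protected pairs.

**(E2)** At the start of every tame round with $t\zeta\le u^*$, for all $i$ and $j$,
$$\Big|\frac1k\sum_{r\in S_j}x_r-\frac1N\sum_rx_r\Big|\le\xi$$
for each of four choices of $x_r$: the value $a_rh_{ri}$, the indicator that $(r,i)$ is alive, the indicator that it is protected, and the constant $1$.

**(E3)** For all $r$ and all $t\le u^*/\zeta$,
$$\Big\|\sum_{t'<t,\ t'\text{ tame}}Q_{t'}\nu_{t',j_{t'}(r)}\Big\|_\infty=o(1).$$

Event (E1) follows from subgaussian tail bounds. Event (E2) follows from Bernstein's inequality, conditionally on the past, and a union bound over at most $e^{5\ell}$ cases. For $m=1$, both (E2) and (E3) are trivial.

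To prove (E3) for $m\ge2$, fix $r$ and write
$$
\nu_{t,j_t(r)}=\frac{1-1/m}{k}a_rh_r+\frac1k\sum_{r'\ne r}\Big(\mathbb I\{j_t(r')=j_t(r)\}-\frac1m\Big)a_{r'}h_{r'} .
$$
There are at most $\tau/s$ completed rounds, so the first terms contribute at most $CT'H/k=o(1)$. For the rest, reveal $j_t(r)$ first in each round, and then the other assignments one at a time. Each coordinate of the sum is then a martingale. Its increments are at most $CH/k$, and its predictable quadratic variation is at most $CT'H^2/k\le C\ell^{-3/2}$. Freedman's inequality bounds it by $C(\ell^{-1/4}+H\ell/k)=o(1)$, except with probability $e^{-5\ell}$. A union bound over neurons and nodes gives (E3).

The rest of the proof is deterministic on these events.

**The induction.** Call step $u$ *regular* if, just before it is taken,
$$-1\le\phi_i\alpha_{ri}(u)\le H_0\quad\text{and}\quad\|g^{(j)}(u)\|_\infty\le1\qquad\text{for all }r,i,j.$$
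Fix $u\le u^*$, and suppose all earlier steps are regular. We show that $u$ is regular.

A regular step moves each coordinate by at most $1$. By (3) and (E1), up to and including time $u$, all $h_{ri}\le H$ and all protected pairs are alive. Every round begun so far is therefore tame.

Within round $t$, define
$$\tilde P_j=\bar P_t+P_j-P_j(t\zeta).$$
This is the global alive fraction, corrected for the deaths in worker $j$ during the round. By (E1) and (E2), the matrices $\tilde P_j$ up to time $u$, and the matrices $B$ of (4) for earlier steps, belong to $\mathcal P$.

Let $\mu(u')$ be $1/k$ times the number of pairs that die at step $u'$. Let $\Delta_t$ be the sum of $\mu$ over round $t$. Each pair dies at most once, so
$$\sum_{u'}\mu(u')=\sum_t\Delta_t\le nm.$$
At a step $u'<u$ of round $t$, (E2) and (4) give
$$
\|\tilde P_j^+-\tilde P_j\|\le\mu(u'),\qquad\|B-\tilde P_j\|\le\xi+\mu(u'),\qquad\|B-\bar P_t\|\le\xi+\Delta_t.\tag{9}
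$$

**Decomposing the force.** At step $u'$ of round $t$, put
$$f_j=-M_t^{u'-t\zeta}F\nu_{t,j},\qquad \varepsilon_j=-\bar A^2\Pi v^{(j)},$$
and define $e_j\in\ker\Pi$ by
$$b-Fv^{(j)}=g^*(\tilde P_j)+f_j+e_j.$$
Then
$$g^{(j)}=g^*(\tilde P_j)+f_j+e_j+\varepsilon_j.\tag{10}$$
By Lemma 3 and (E2),
$$\|f_j\|_\infty\le C\xi(1-c\omega)^{u'-t\zeta},\qquad \|\varepsilon_j\|_\infty\le C\sqrt\ell\,n^{-4}.$$

We now bound $e_j$. Using (4), (10) and $F\tilde P_jg^*(\tilde P_j)=0$, we obtain
$$
e_j^+=(I-\omega FB)e_j+g^*(\tilde P_j)-g^*(\tilde P_j^+)-\omega F\Big[(B-\tilde P_j)g^*(\tilde P_j)+(B-\bar P_t)f_j+B\varepsilon_j\Big].
$$
Lemmas 3 and 4, together with (9), give
$$
\|e_j^+\|_\diamond\le(1-c\omega)\|e_j\|_\diamond+C\Big[\beta\mu(u')+\omega\beta\xi+\omega\xi(\xi+\Delta_t)(1-c\omega)^{u'-t\zeta}+\omega\sqrt\ell\,n^{-4}\Big].
$$

At the end of round $t$, the $f_j$ sum to zero, because $\sum_j\nu_{t,j}=0$. At the start of the next round, every worker has the same error term,
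$$
b-Fv_{t+1}-g^*(\bar P_{t+1})=\frac1m\sum_j\Big(e_j+g^*(\tilde P_j)-g^*(\bar P_{t+1})\Big),
$$
where $e_j$ and $\tilde P_j$ on the right are the end-of-round values. Since $\|\tilde P_j-\bar P_{t+1}\|\le2\Delta_t$, synchronization increases $E=\max_j\|e_j\|_\diamond$ by at most $C\beta\Delta_t$.

Initially, $E(0)\le C(\beta+\sqrt{\ell/N})=o(1)$. In each round, the sum of $\omega(1-c\omega)^{u'-t\zeta}$ is at most $C\min\{s,1\}$. Hence all the additive terms above, including those from synchronization, total at most a constant times the left side of (8). The factor $1-c\omega$ now yields
$$\max_{u'\le u}E(u')+\omega\sum_{u'<u}E(u')=o(1).\tag{11}$$

**Closing the induction.** Equations (10) and (11) give $\|g^{(j)}(u)\|_\infty=o(1)$.

Next, multiply (10) by $\omega$ and sum along the workers that hold neuron $r$. The terms $e_j$ and $\varepsilon_j$ contribute $o(1)$, by (11) and (8). The terms $f_j$ contribute $o(1)$ over completed rounds, by (E3), and at most $C\xi$ over an unfinished round. Lemma 4 therefore gives, for all $r$ and $i$,
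$$c_1\beta\omega u-o(1)\le\phi_i\alpha_{ri}(u)\le C_1\beta\omega u+o(1).$$
So step $u$ is regular, which completes the induction.

At $u=u^*$, the lower bound exceeds $4\sqrt\ell$. By (3) and (E1), no pair with $a_r=-\phi_i$ can still be alive. ∎

### A.5 Proof of Theorem 1

Recall that $R\ge\ell^4/16$ and $y-\hat y(t)=(\tilde y-\bar Av_t)/Y$.

Suppose first that $m\ge2$ and $\Gamma<n^4/\ell$. Lemma 5 and Markov's inequality give, for each $t$,
$$
\Pr\big(\|v_t\|>R\sqrt n/20\big)\le C\,\frac{1+\Gamma Y^2}{R^2}=C\Big(\frac1{R^2}+\frac\Gamma{p^4}\Big)\le\frac C\ell .
$$
Lemma 2 gives the claim.

Otherwise, Lemma 6 applies. If $t\zeta\le u^*$, then $\|v_t\|\le C\sqrt{\ell n}\le R\sqrt n/20$. If $t\zeta>u^*$, take $i\in V_2^+$. There $\phi_i=-1$, so all positive neurons are dead at $i$, and $(v_t)_i\le0$. Lemma 2 applies in both cases. ∎

### A.6 Proof of Theorem 2

**Lemma 7.** *If $\lambda_{\min}(\bar A)>0$, then $\|f\|_\infty\le J\|\bar Af\|$ for all $f$, where $J=3\varrho n^{3/2}$.*

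Write $\rho^{(j)}=\tilde y-\bar Av^{(j)}$ and $\rho_t=\tilde y-\bar Av_t$. By (4),
$$\rho^{(j)+}=(I-\omega\bar AB\bar A)\rho^{(j)},\qquad 0\preceq\omega\bar AB\bar A\preceq I/4.$$
Thus $\|\rho^{(j)}\|$ never increases within a round. When $B\succeq I/4$, each step multiplies it by at most $1-\eta\lambda_0/2$. Put $q=(1-\eta\lambda_0/2)^\zeta$, so that $q\le1/2$.

Call $(r,i)$ *high* if $z_{ri}(0)\ge1/10$, which has probability greater than $0.46$. By a Chernoff bound, with probability at least $1-nmTe^{-ck}\ge1-\delta/2$, every worker in the first $T$ rounds holds at least $k/4$ high pairs at every node.

Let $I_t$ indicate that no $z_{ri}$ has moved by more than $1/10$ by the start of round $t$. Define
$$\Sigma=\|\rho_0\|+2\sum_{t<T}I_t\max_j\|\nu_{t,j}\|.$$
We have $\mathbb E\|\rho_0\|\le3Y\sqrt n$. Since $I_tW_t\le2W_0+n$, we also have
$$\mathbb E\Big[I_t\sum_j\|\nu_{t,j}\|^2\Big]\le\frac mk\,\mathbb E[I_tW_t]\le\frac{2mn}{k}\le2Y^2n.$$
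Hence $\mathbb E\Sigma\le6TY\sqrt n$. With probability at least $1-\delta/2$, therefore, $\Sigma\le12TY\sqrt n/\delta$. The width assumption then gives $34J\Sigma<1/10$.

On these events, we show by induction on steps that no coordinate moves by $1/10$. Suppose this holds so far. Then all high pairs are alive, and $B\succeq I/4$ in every step taken. Let $x_t=\max_j\|\rho^{(j)}\|$ at the start of round $t$. Over the rounds begun,
$$x_t\le\|\rho_t\|+2\max_j\|\nu_{t,j}\|,\qquad \|\rho_{t+1}\|\le qx_t,$$
where the second inequality applies to completed rounds. It follows that $\sum_tx_t\le2\Sigma$.

Within round $t$, Lemma 7 shows that $v^{(j)}$ stays within $2Jx_t$ of its starting value in every coordinate. By (4),
$$\omega g_i^{(j)}=B_{ii}^{-1}\big(v_i^{(j)+}-v_i^{(j)}\big),$$
and $B_{ii}^{-1}$ is nondecreasing within the round and at most $4$. Summation by parts bounds every partial sum of $\omega g_i^{(j)}$ in the round by $16Jx_t$. The next step adds at most $\omega\|g^{(j)}\|\le Jx_t$. The total movement is therefore at most $17J\sum_tx_t\le34J\Sigma<1/10$, which completes the induction.

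Finally, for $1\le t\le T$,
$$\|y-\hat y(t)\|=\|\rho_t\|/Y\le2q\Sigma/Y\le24qT\sqrt n/\delta.\qquad∎$$

### A.7 Proofs of the Remaining Lemmas

*Proof of Lemma 1.* Before rewiring, the aggregation matrix has kernel $\mathrm{range}(U_0)$, and its other eigenvalues are $1$ and $2$. Rewiring changes sixteen entries by $1/p$ each. By Weyl's inequality, all but two eigenvalues of $\bar A$ are at least $1/2$. Also $\|\bar AU_0\|=O(p^{-3/2})$, and so $\|(I-\Pi)U_0\|=O(p^{-3/2})$. Therefore
$$U_0^\top\Pi U_0=I+O(p^{-3}),\qquad \|U-U_0\|=O(p^{-3/2}),\qquad U^\top\bar AU=U_0^\top\bar AU_0+O(p^{-3}).$$

For $x=U_0\gamma$, only the four added edges contribute to the quadratic form:
$$
x^\top\bar Ax=\frac1p\sum_{\text{edges }ii'}(x_i+x_{i'})^2=\frac{8\gamma_1^2+2(\gamma_1-\gamma_2)^2}{2p^2}=p^{-2}\gamma^\top K\gamma .
$$
This proves the claim about $K_p$. Since $K^{-1}=\frac14\begin{pmatrix}1&1\\1&5\end{pmatrix}$, we get
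$$
\|\bar A^{-1}e_i\|^2=p^4\|K_p^{-1}U^\top e_i\|^2+O(1)=\begin{cases}(1/16+o(1))\,p^3,&i\in V_1,\\(13/16+o(1))\,p^3,&i\in V_2.\end{cases}\tag{12}
$$
This gives the bound on the rows. ∎

*Proof of Lemma 2.* Lemma 1 gives $\|b\|\le6p^{-2}\|\tilde y\|$. In the first case,
$$\langle\tilde y,\bar Av\rangle\le\|b\|\|v\|\le\|\tilde y\|^2/2,$$
so the squared error is at least $\|\tilde y\|^2/4$.

In the second case, $(\bar A^{-1}\tilde y)_i=(1/4+o(1))Yp^2$. By Cauchy–Schwarz and (12),
$$
\|\tilde y-\bar Av\|^2\ge\frac{\big((\bar A^{-1}\tilde y)_i-v_i\big)^2}{\|\bar A^{-1}e_i\|^2}\ge(1-o(1))\frac{Y^2p}{13}=(1-o(1))\frac{\|\tilde y\|^2}{26}.\qquad∎
$$

*Proof of Lemma 3.* The entries of $U$ are $O(n^{-1/2})$, so those of $\bar A^2\Pi=p^{-4}UK_p^2U^\top$ are $O(n^{-5})$. The entries of $\bar A^2-I=2A/p+A^2/p^2$ are at most $3/p$. Hence $F-I$ has entries $O(1/n)$, and both operator bounds follow.

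On $\ker\Pi$, the spectrum of $F$ lies in $[1/4,4]$. Put $\|x\|_*^2=\langle x,F^{-1}x\rangle$ there, and let $x'=x-\omega FPx$. Then
$$
\|x'\|_*^2=\|x\|_*^2-2\omega\langle x,Px\rangle+\omega^2\langle Px,FPx\rangle\le\|x\|_*^2-\omega\langle x,Px\rangle\le(1-\omega/800)\|x\|_*^2 .
$$
Writing $x'=(I-\omega P)x-\omega(F-I)Px$ gives, for an absolute constant $C_0$,
$$\|x'\|_\infty\le(1-\omega/200)\|x\|_\infty+C_0\omega\|x\|_*/\sqrt n .$$
The norm $\|x\|_\diamond=\|x\|_\infty+3200C_0\|x\|_*/\sqrt n$ therefore contracts by the factor $1-\omega/3200$. ∎

*Proof of Lemma 4.* The two identities follow from $\Pi=UU^\top$, $\Pi b=b$ and $FU=0$.

Let $\mu_1,\mu_2$ be the averages of $P_{ii}^{-1}$ over $V_1,V_2$. By Lemma 1,
$$U^\top P^{-1}U=\mathrm{diag}(\mu_1,\mu_2)+O(1/p),\qquad U^\top b=\beta\sqrt{2p}\,\big((5,-1)^\top+O(1/p)\big).$$
Consequently,
$$
g_i^*(P)=O(\beta/p)+\begin{cases}5\beta\pi_i/(P_{ii}\mu_1),&i\in V_1,\\-\beta\pi_i/(P_{ii}\mu_2),&i\in V_2.\end{cases}
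$$
The denominators lie in $[1/400,400]$, which gives the bounds on $\phi_ig_i^*(P)$.

Both $P^{-1}$ and $(U^\top P^{-1}U)^{-1}$ are bounded and Lipschitz on $\mathcal P$, with absolute constants. Also $\|U\|_{2\to\infty}\|U^\top b\|\le C\beta$. This gives the last claim. ∎

*Proof of Lemma 7.* Put $x=D^{-1/2}f$, so that
$$f^\top\bar Af=\sum_{\text{edges }ii'}(x_i+x_{i'})^2.$$
Since $\lambda_{\min}(\bar A)>0$, no component is bipartite. Fix a node $i$. A breadth-first search from $i$ finds an edge joining two nodes at the same depth $h$. This gives a closed walk through $i$ of length $2h+1$ that uses each edge at most twice.

Along a shortest path, nodes at least three steps apart have disjoint neighborhoods. Hence $h+1\le3n/D_{\min}$, where $D_{\min}$ is the least degree.

The alternating sum of the edge sums along the walk equals $2x_i$. Cauchy–Schwarz gives $4x_i^2\le(12n/D_{\min})\,f^\top\bar Af$. Multiplying by $D_{ii}$ and maximizing over $i$,
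$$\|f\|_\infty^2\le3\varrho n\,f^\top\bar Af\le3\varrho n^{3/2}\|f\|_\infty\|\bar Af\|.\qquad∎$$
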